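# On the Expressivity of Test-Time Training with Nonlinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time training (TTT) layer is a recurrent layer whose state is the weight vector of a small model, updated by one gradient step per token. State tracking with linear inner models has been studied extensively. For nonlinear inner models, such as those of TTT-MLP and Titans, we determine exactly which regular languages can be recognised with bounded weights and a fixed margin. The answer depends on the *step ratio*, the learning rate times the smoothness constant of the inner loss, and it changes at exactly two values. Below $\sqrt2$, TTT networks recognise the languages in which all words of length at most two are aperiodic. Between $\sqrt2$ and $2$, only single letters need to be aperiodic. Above $2$, all regular languages are recognised. The upper bounds hold for any depth and any smooth inner loss. The matching constructions use seven layers, the squared loss, and GELU or SiLU perceptrons. In particular, nonlinear memory recognises $\mathsf{NC}^1$-complete languages at arbitrarily small step ratios, whereas convex inner losses give only star-free regular languages throughout the stable range.

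## 1 Introduction

TTT layers store a sequence by learning it [Sun et al. 2024]. Each token is turned into a key and a value, and an inner model takes a gradient step towards mapping the key to the value. Later layers read the memory by querying the inner model. A linear inner model gives DeltaNet [Schlag et al. 2021]. TTT-MLP and Titans [Behrouz et al. 2025] use a multilayer perceptron (MLP), which is harder to parallelise and is adopted in the expectation that it is more expressive.

**Expressivity.** A standard test of a recurrent architecture is the set of finite automata it can track. Diagonal state-space models lie in $\mathsf{TC}^0$ [Merrill et al. 2024]. With nonnegative gates and finite precision, their regular languages are the star-free ones [Sarrof et al. 2024]. Linear memories can track all finite automata once their step is long enough to be a reflection [Grazzi et al. 2025; Siems et al. 2025]. This is exactly the step size at which gradient descent stops being stable.

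Behrouz et al. assert that Titans can solve problems beyond $\mathsf{TC}^0$. However, a TTT layer is not an arbitrary nonlinear recurrence, since every transition must be a gradient step. This leaves a basic question: *which automata can a nonlinear memory track at a given learning rate?*

**Our contribution.** We answer the question for layers that take one gradient step per token. Call a word $y$ *aperiodic* for a language if the number of consecutive copies of $y$ stops mattering once it is large. Let $\mathcal A_r$ be the class of regular languages for which all words of length at most $r$ are aperiodic. Consider networks whose learning rate $\eta$ and smoothness constant $\beta$ satisfy $\eta\beta<s$.

| Bound on the step ratio | Regular languages recognised |
|---|---|
| $0<s\le\sqrt2$ | exactly $\mathcal A_2$ |
| $\sqrt2<s\le 2$ | exactly $\mathcal A_1$ |
| $s>2$ | all |

For convex inner losses, the first two rows shrink to the star-free languages.

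**Example 1 (Group products).** Let $G$ be a nontrivial finite group, and let $\#$ be a filler letter. Define
$$W_j=\{\,g_1\#^j\,g_2\#^j\cdots g_n\#^j \;:\; g_1g_2\cdots g_n=1\,\}.$$
The language $W_0$ is the usual state-tracking benchmark, and it requires $s>2$. With one filler per element, the threshold drops to $\sqrt2$. With two fillers, any positive bound suffices. For a convex memory in the stable range, no number of fillers is enough.

The threshold $\sqrt2$ comes from a fact about optimisation. Gradient descent that alternates between two $\beta$-smooth losses, convex or not, has no cycle longer than one pass when $\eta<\sqrt2/\beta$, and this constant is sharp. With three losses, long cycles exist at arbitrarily small step ratios. We use such cycles as clocks, and the clocks drive a second memory that executes the automaton slowly.

## 2 Preliminaries

Norms are Euclidean. For a ball $B$, we write $2B$ for the concentric ball of twice the radius. Letters are identified with one-hot vectors. We disregard whether a language contains the empty word.

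### 2.1 Heads

A *head* consists of initial weights $\theta_0\in\mathbb R^p$ and an objective $E(\theta,u)$. We require $E$ and its gradient $\nabla E$ with respect to $\theta$ to be jointly continuous. On inputs $u_1,u_2,\dots$, the weights evolve as
$$\theta_t=\theta_{t-1}-\nabla E(\theta_{t-1},u_t).$$
The learning rate and weight decay are part of the objective. The typical case is $E=\eta(u)\,\ell(\theta,u)+\frac12\alpha(u)\|\theta\|^2$.

### 2.2 TTT Networks

A *TTT network* is a finite sequence of layers, each with finitely many heads. It reads letters $\sigma_1,\sigma_2,\dots$ from a finite alphabet. The input of a head at time $t$ is a continuous function of $\sigma_t$ and of the time-$t$ weights of the earlier layers. The output of the network is a continuous real function of $\sigma_t$ and all time-$t$ weights. Our upper bounds hold for this general model.

### 2.3 MLP Networks and Linear Networks

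Our constructions use a much narrower model. An *MLP head* has weights $\theta=(w,a)\in\mathbb R^d\times\mathbb R$. It receives *instructions* $u=(\eta,k,v)$ with $\eta>0$, and its inner model and objective are
$$f_\theta(k)=a\,\varphi(w\cdot k),\qquad E(\theta,u)=\tfrac\eta2\,\big(f_\theta(k)-v\big)^2 .$$
The rest of the network sees only the *output* $f_{\theta_t}(q)$ of the head at a fixed query $q$.

An *MLP network* consists of MLP heads. Its instructions and its final output are computed by feedforward ReLU networks from the current letter and the current outputs of earlier layers. *Linear networks* are defined in the same way with $f_\theta(k)=\theta\cdot k$.

We fix a $C^\infty$ activation $\varphi$ with two properties:

1. $\varphi(0)=0$, and $\varphi'(0)$, $\varphi''(0)$, $\varphi^{(4)}(0)$ are nonzero.
2. There is a point $z_0$ with $\varphi'(z_0)=0$ and $\varphi(z_0)\ne0$.

GELU and SiLU both qualify. Their expansions begin $z/2+(z^2-z^4/6)/\sqrt{2\pi}$ and $z/2+z^2/4-z^4/48$, and each attains a negative minimum.

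### 2.4 Classes of Languages

A word $y$ is *aperiodic* for $L$ if there is an $n$ such that $xy^nz\in L\iff xy^{n+1}z\in L$ for all words $x,z$. For regular $L$, let $h(y)$ be the map that $y$ induces on the states of the minimal automaton. Then $y$ is aperiodic if and only if $h(y^n)=h(y^{n+1})$ for some $n$.

A regular language is star-free if and only if all words are aperiodic for it [Schützenberger 1965]. Equivalently, it is defined by a formula of past temporal logic, with operators *yesterday* and *since*, evaluated at the last position [Kamp 1968; McNaughton and Papert 1971; Gabbay et al. 1980].

## 3 Expressivity of Test-Time Training

### 3.1 Setting

**Definition 1.** A network *recognises* $L$ if its final output is at least $1$ on words in $L$ and at most $-1$ on the other words.

Any fixed margin can be rescaled to this one. The margin excludes, for example, reading parity from the sign of a weight that is multiplied by $-1/2$ at every step.

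**Definition 2.** A head has *step ratio at most $s$* if there is a closed ball $B$ of positive radius such that:

- $B$ contains all weights that the head can reach;
- $\nabla E(\cdot,u)$ is $s$-Lipschitz on $2B$ for every input $u$ that the head can receive.

The head is *convex* if these objectives are also convex on $2B$. A network has *step ratio below $s$* if all its heads have step ratio at most some $s'<s$. It is convex if all its heads are.

A head with bounded weights, learning rate $\eta$ and a $\beta$-smooth loss has step ratio at most $\eta\beta$. We ask for smoothness only on $2B$ because MLP losses are not globally smooth.

### 3.2 Existing Expressivity Results

For a linear head, the step ratio is the supremum of $\eta\|k\|^2$. Grazzi et al. [2025] show that ratio at most $1$ excludes parity at finite precision. Ratio $2$ permits reflections, and with these, gated linear memories recognise all regular languages [Grazzi et al. 2025; Siems et al. 2025]. Two recent preprints study counting with TTT updates, and we discuss them in Section 6. Our proofs do not rely on these results.

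### 3.3 Languages That Are Aperiodic on Short Words

**Definition 3.** For $r\ge0$, the class $\mathcal A_r$ consists of the regular languages for which every word of length at most $r$ is aperiodic.

Thus $\mathcal A_0$ is the class of all regular languages, and $\bigcap_r\mathcal A_r$ is the class of star-free languages.

**Example 2.** We have $W_j\in\mathcal A_j\setminus\mathcal A_{j+1}$. For $g\ne1$, the word $g\#^j$ is not aperiodic. Now let $1\le|y|\le j$. A high power of $y$ contains either two group letters at distance at most $j$, or more than $j$ consecutive fillers. It is therefore not a factor of any word of $W_j$, so $y$ is aperiodic.

### 3.4 Core Results

**Definition 4.** A bounded sequence $(x_t)$ is *$r$-slow* if $\frac1T\sum_{t\le T}\|x_{t+r}-x_t\|\to0$.

Equivalently, for every $\epsilon>0$, the times with $\|x_{t+r}-x_t\|>\epsilon$ have density zero. By uniform continuity on compact sets, a continuous function of finitely many $r$-slow sequences is $r$-slow.

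**Lemma 1.** *Suppose a head of step ratio at most $s$ receives an $r$-slow input sequence. Its weights are $r$-slow in each of the following cases:*

- *(a) $r=1$ and $s<2$;*
- *(b) $r=2$ and $s<\sqrt2$;*
- *(c) $r\ge1$ is arbitrary, $s<2$, and the head is convex.*

*Proof.* See Section 4. ∎

**Lemma 2.** *Let $s_0=2$, $s_1=\sqrt2$ and $s_2=0$.*

- *(a) For $r\in\{0,1,2\}$ and $s>s_r$, every language in $\mathcal A_r$ is recognised by an MLP network with at most seven layers and step ratio below $s$.*
- *(b) For $s>0$, every star-free language is recognised by a linear network with step ratio below $s$.*

*Proof.* See Section 5. ∎

### 3.5 Expressivity Results

**Theorem 1.** *The regular languages recognised by TTT networks of step ratio below $s$ are exactly*

- *those in $\mathcal A_2$, if $0<s\le\sqrt2$;*
- *those in $\mathcal A_1$, if $\sqrt2<s\le2$;*
- *all regular languages, if $s>2$.*

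*In each case, MLP networks with seven layers suffice.*

*Proof.* Lemma 2(a) gives the constructions. For the converse, let a network recognise a regular language $L$. Let $y$ be a word of length $r\ge1$, and suppose Lemma 1 applies to all heads with this $r$. We show that $y$ is aperiodic.

Suppose it is not. There are finitely many pairs $(h(x),h(z))$, so for some $x,z$ the membership of $xy^nz$ in $L$ is not eventually constant in $n$. It is eventually periodic. Hence it differs between $n$ and $n+1$ for a set of $n$ of positive density.

Run the network on $xyyy\cdots$. The sequence of letters is $r$-slow. By Lemma 1 and induction on the layers, the inputs and weights of every head are $r$-slow. Let $\Theta_n$ be the tuple of all weights after $xy^n$. The sequence $(\Theta_n)$ is then $1$-slow.

For $n\ge1$, the output on $xy^nz$ is a fixed continuous function of $\Theta_n$, so these outputs are $1$-slow as well. But consecutive outputs differ by at least $2$ on a set of positive density, which is a contradiction. Cases (a) and (b) of Lemma 1 now give the two upper bounds. ∎

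**Theorem 2.** *For $0<s\le2$, the regular languages recognised by convex TTT networks of step ratio below $s$ are exactly the star-free languages.*

*Proof.* By Lemma 1(c), the preceding argument applies to every word $y$. The converse is Lemma 2(b). ∎

**Corollary 1.** *MLP networks of step ratio below $s$ recognise $W_0$ if and only if $s>2$, and $W_1$ if and only if $s>\sqrt2$. They recognise $W_j$ for all $j\ge2$ and $s>0$. No convex network of step ratio below $2$ recognises any $W_j$.*

This follows from Example 2 and the two theorems. It separates nonlinear from linear memory unconditionally, at every stable step ratio. For $G=S_5$, the language $W_2$ is $\mathsf{NC}^1$-complete [Barrington 1989]. So, unless $\mathsf{TC}^0=\mathsf{NC}^1$, nonlinear memory goes beyond $\mathsf{TC}^0$ without momentum, weight decay or large steps.

## 4 Proof of Lemma 1

### 4.1 Context

We may assume $s>0$. Let $B$ be the ball of Definition 2, let $E_t=E(\cdot,u_t)$, and put
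$$\epsilon_t=\sup_{\theta\in2B}\Big(|E_{t+r}(\theta)-E_t(\theta)|+\|\nabla E_{t+r}(\theta)-\nabla E_t(\theta)\|\Big).$$
The inputs are $r$-slow, and $E,\nabla E$ are uniformly continuous on compact sets. Hence $(\epsilon_t)$ is bounded and its averages tend to zero.

For real sequences, write $X_t\lesssim Y_t$ if $\limsup_T\frac1T\sum_{t\le T}(X_t-Y_t)\le0$. Write $X_t\approx Y_t$ if this holds in both directions. We use three facts:

- A term of size $O(\epsilon_t)$ is $\approx0$.
- If $(X_t)$ is bounded, then $X_{t+j}\approx X_t$ for every fixed $j$.
- If $(x_t)$ is bounded, then $\|x_t\|^2\approx0$ if and only if $\|x_t\|\approx0$.

Finally, let $g_t=\nabla E_t(\theta_{t-1})=\theta_{t-1}-\theta_t$.

### 4.2 Period one

Smoothness gives $E_t(\theta_t)\le E_t(\theta_{t-1})-(1-s/2)\|g_t\|^2$. Therefore
$$(1-s/2)\|g_t\|^2\le E_t(\theta_{t-1})-E_{t+1}(\theta_t)+\epsilon_t\approx0 .$$
For $s<2$, this proves case (a).

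### 4.3 Period two

Here a step on one objective may increase the other. We use the following inequality of Taylor et al. [2017], and include its proof to check that smoothness on $2B$ is enough.

**Proposition 1.** *Let $\nabla F$ be $s$-Lipschitz on $2B$. Let $x,y\in B$ and $e=\nabla F(y)-\nabla F(x)$. Then*
$$F(y)-F(x)\le\tfrac12\big\langle\nabla F(x)+\nabla F(y),\,y-x\big\rangle+\tfrac s4\|y-x\|^2-\tfrac1{4s}\|e\|^2 .$$

*Proof.* Let $z=(x+y)/2+e/(2s)$. Since $\|e\|/(2s)\le\|y-x\|/2$, we have $z\in2B$. Smoothness gives
$$F(y)+\langle\nabla F(y),z-y\rangle-\tfrac s2\|z-y\|^2\;\le\; F(z)\;\le\; F(x)+\langle\nabla F(x),z-x\rangle+\tfrac s2\|z-x\|^2 .$$
Substituting $z$ in the two outer expressions gives the claim. ∎

Increasing $s$ if necessary, assume $1\le s<\sqrt2$. Put
$$d_t=g_t+g_{t+1}=\theta_{t-1}-\theta_{t+1},\qquad R_t=\|d_{t+1}-d_t\|^2=\|g_{t+2}-g_t\|^2 .$$
We must show that $\|d_t\|^2\approx0$. We have $\nabla E_t(\theta_{t+1})=g_{t+2}+O(\epsilon_t)$, so the Lipschitz bound gives
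$$R_t\lesssim s^2\|d_t\|^2. \tag{1}$$

Apply Proposition 1 to $E_t$ with $x=\theta_{t-1}$ and $y=\theta_{t+1}$. The left side equals $E_{t+2}(\theta_{t+1})-E_t(\theta_{t-1})+O(\epsilon_t)$, which is $\approx0$. Hence
$$0\lesssim-\tfrac12\langle g_t+g_{t+2},d_t\rangle+\tfrac s4\|d_t\|^2-\tfrac1{4s}R_t. \tag{2}$$
Since $g_t+g_{t+2}=d_{t+1}+(g_t-g_{t+1})$, the inner product satisfies
$$\langle g_t+g_{t+2},d_t\rangle=\langle d_{t+1},d_t\rangle+\|g_t\|^2-\|g_{t+1}\|^2\approx\|d_t\|^2-\tfrac12R_t .$$
Substitute this into (2), multiply by $4$, and use (1) together with $1-1/s\ge0$:
$$0\lesssim(s-2)\|d_t\|^2+\Big(1-\frac1s\Big)R_t\lesssim(s^2-2)\|d_t\|^2 .$$
As $s^2<2$, case (b) follows.

### 4.4 Convex objectives

Put $D_t=\theta_{t+r}-\theta_t$ and $e_t=\nabla E_t(\theta_{t+r-1})-\nabla E_t(\theta_{t-1})$. Then $D_t=D_{t-1}-e_t+O(\epsilon_t)$.

We have the co-coercivity inequality $\langle e_t,D_{t-1}\rangle\ge\|e_t\|^2/s$ [Baillon and Haddad 1977]. Indeed, for a $C^2$ objective, $e_t=HD_{t-1}$ for an averaged Hessian with $0\preceq H\preceq sI$, and so $H^2\preceq sH$. The general case follows by mollification, since $B$ lies in the interior of $2B$. Consequently,
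$$(2/s-1)\|e_t\|^2\le\|D_{t-1}\|^2-\|D_t\|^2+O(\epsilon_t)\approx0 .$$
Thus $\|D_t-D_{t-1}\|\approx0$, and $\|D_{t+j}-D_t\|\approx0$ for each fixed $j$. For every $m\ge1$ we obtain
$$m\|D_t\|\approx\Big\|\sum_{j<m}D_{t+jr}\Big\|=\|\theta_{t+mr}-\theta_t\|\le\operatorname{diam}B .$$
Letting $m$ grow gives $\|D_t\|\approx0$, which proves case (c). ∎

## 5 Proof of Lemma 2

### 5.1 Context

A *signal* assigns to every nonempty input prefix a value in a finite set. Suppose some layers have been built, and let $o_t$ collect the current letter and their outputs. A signal is *available* if the sets of vectors $o_t$ that occur with its different values are at positive distance from one another.

These sets are bounded in all our constructions. A piecewise linear function, and hence a ReLU network, can therefore send each of them to any prescribed vector. So the instructions of the next layer, and the final output, can be arbitrary functions of available signals. A function of finitely many available signals is again available.

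An instruction with $k=0$ has a constant objective and leaves the weights unchanged. We call it *idle*. To read a head at several queries, we use identical copies of it.

### 5.2 Memory

Small steps cannot overwrite a weight. Recent values can nevertheless be recovered from several slow averages.

**Proposition 2.** *Let $s>0$ and $N\ge1$, and suppose a signal with values in $\Gamma\cup\{\mathrm{skip}\}$ is available. One more layer, of step ratio below $s$, makes its last $N$ values in $\Gamma$ available, padded with blanks. The layer can consist of MLP heads or of linear heads.*

*Proof.* By one-hot encoding, with the zero vector for a blank, it suffices to store bits. Assume $s<1$ and fix $\lambda\in(1-s,1)$. Take an MLP head with scalar weights $w=z_0$ and $a=0$. It is idle on skip. To write a bit $b$, it receives
$$\eta=(1-\lambda)/\varphi(z_0)^2,\qquad k=1,\qquad v=\delta\,\varphi(z_0)\,b,$$
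where $\delta>0$. Since $\varphi'(z_0)=0$, the weight $w$ stays fixed, and $a$ becomes $\lambda a+(1-\lambda)\delta b$.

The weights stay within distance $\delta$ of $(z_0,0)$. As $\delta\to0$, the Hessian on the doubled ball tends to $\operatorname{diag}(0,1-\lambda)$. So the step ratio is below $s$ for small $\delta$. A linear head with $\eta=1-\lambda$, $k=1$ and $v=\delta b$ obeys the same recurrence.

Let $b_0,b_1,\dots$ be the written bits, most recent first and padded with zeros. The output at query $1$ is a fixed nonzero multiple of $\sum_j\lambda^jb_j$.

The sequences $(\lambda^j)_{j\ge0}$ with $\lambda\in(1-s,1)$ span a dense subspace of $\ell^1$. Indeed, a bounded sequence that annihilates all of them defines a power series vanishing on an interval, so it is zero. For each $j<N$, some finite combination is therefore within $1/4$ of the $j$-th unit vector in $\ell^1$. The corresponding combination of outputs is always within $1/4$ of $b_j$. ∎

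*Proof of Lemma 2(b).* Take a past temporal formula for the language. We make the truth values of its subformulas available by induction. Letters and Boolean connectives need no layer. For *yesterday* $\psi$, write the value of $\psi$ at every step and read the second most recent value. For $\psi$ *since* $\chi$, write $1$ when $\chi$ holds, write $0$ when neither formula holds, skip otherwise, and read the most recent value. Blanks count as false. ∎

### 5.3 Cycles and clocks

We use a standard consequence of Brouwer's theorem.

$(\star)$ *Let $\Phi$ be a $C^1$ map between spaces of equal dimension, with a zero at which its derivative is invertible. If continuous maps converge to $\Phi$ uniformly near that zero, then they eventually have zeros converging to it.*

**Proposition 3.** *Suppose that one of the following holds:*

- *(i) $p=1$, $M=2$ and $s>2$;*
- *(ii) $p=2$, $M=2$ and $s>\sqrt2$;*
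- *(iii) $p=3$, $s>0$, and $M$ is a sufficiently large integer.*

*Then there are an MLP head and $p$ instructions whose composite update has the initial weights as a periodic point of least period $M$. The head has step ratio below $s$ along this orbit. After each of the first $p$ steps, both $a$ and $w$ are nonzero.*

*Proof.* All instructions have $\eta=1$ and $v=1/\varphi'(0)$. Near the origin, the objective with key $k$ is
$$\tfrac12v^2-a\,(w\cdot k)+O(\|\theta\|^3).$$
Let $S_k(w,a)=(ak,\;w\cdot k)$, a symmetric map of norm $\|k\|$. In the coordinates $\theta=\delta\xi$, a step is
$$\xi\mapsto(I+S_k)\xi+O(\delta),\tag{3}$$
and the Hessian of the objective in $\theta$ has norm $\|k\|+O(\delta)$. Both estimates are uniform for bounded $\xi$ and $k$. Write $F$ for the composite update in the coordinates $\xi$.

*Cases (i) and (ii).* Use the scalar keys $\kappa$ and $-k$. In case (i), set $\kappa=0$ and omit the first instruction. In case (ii), fix $\kappa\in(\sqrt2,s)$. The linear part $P(k)$ of $F$ has eigenvectors $e_\pm=(1,\pm1)$, with eigenvalues
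$$\mu_+=(1+\kappa)(1-k),\qquad\mu_-=(1-\kappa)(1+k).$$
At $k_*=1+1/(1+\kappa)$ we have $\mu_+=-1$. In case (i), $k_*=2$ and $\mu_-=3$. In case (ii), $k_*<\sqrt2<\kappa$ and $\mu_-=-1-2(\kappa-k_*)<-1$. In both cases the map
$$\Phi(y,k)=(P(k)^2-I)(e_++ye_-)=(\mu_+^2-1)\,e_++(\mu_-^2-1)\,y\,e_-$$
vanishes at $(0,k_*)$ and has an invertible derivative there.

Let $\xi=e_++ye_-$. By (3), $F^2(\xi)-\xi$ tends uniformly to $\Phi(y,k)$ as $\delta\to0$. By $(\star)$, for small $\delta$ there are $\xi$ near $e_+$ and $k$ near $k_*$ with $F^2(\xi)=\xi$. Since $F(\xi)$ is near $-e_+$, the least period is two.

The intermediate points are near nonzero multiples of $e_+$, so both of their coordinates are nonzero. The bound on the step ratio tends to $\max(\kappa,k_*)<s$.

*Case (iii).* Let $k_1=(5,1)$, $k_2=(-5,1)$ and $k_3=(0,-2)$, which sum to zero. Use the keys
$$\epsilon k_1,\qquad\epsilon k_2,\qquad\epsilon k_3+\epsilon^2(\gamma,0).$$
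The first-order terms of the composite cancel. Also $S_{k_j}S_{k_i}=\operatorname{diag}(k_jk_i^{\top},\,k_i\cdot k_j)$. Summing over $i<j$ shows that the linear part of $F$ is $I+\epsilon^2A(\gamma)+O(\epsilon^3)$, where
$$A(\gamma)=\begin{pmatrix}-25&-5&\gamma\\ 5&-3&0\\ \gamma&0&-28\end{pmatrix}.$$
The characteristic polynomial of $A(\gamma)$ is
$$\mu^3+56\mu^2+884\mu+2800-\gamma^2(\mu+3).$$
At $\gamma_*=\sqrt{46704/53}$ it factors as $(\mu+56)(\mu^2+\nu^2)$, with $\nu=\sqrt{148/53}$. Let $\mu(\gamma)$ be the eigenvalue near $i\nu$. Implicit differentiation gives
$$\mu'(\gamma_*)=\frac{\gamma_*(3+i\nu)}{i\nu\,(56+i\nu)},\qquad\operatorname{Re}\mu'(\gamma_*)=\frac{53\,\gamma_*}{56^2+\nu^2}\ne0 .\tag{4}$$

Let $e$ be an eigenvector of $A(\gamma_*)$ for $-56$. The invariant plane for $\pm i\nu$ is not the plane $\{a=0\}$, because $\gamma_*\ne0$. It therefore contains a point $\xi_*$ with $a\ne0$ and $w\ne0$. With $T_*=2\pi/\nu$, the map
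$$\Phi(y,T,\gamma)=\big(\exp(TA(\gamma))-I\big)(\xi_*+ye)$$
vanishes at $(0,T_*,\gamma_*)$.

To check that its derivative is invertible there, let $\ell(\gamma)$ be a smooth choice of left eigenvector for $\mu(\gamma)$. Then
$$\ell(\gamma)\,\Phi(0,T,\gamma)=\big(\exp(T\mu(\gamma))-1\big)\,\ell(\gamma)\xi_*.$$
At the zero, with $\ell=\ell(\gamma_*)$, this gives
$$\ell\,\partial_T\Phi=i\nu\,\ell\xi_*,\qquad\ell\,\partial_\gamma\Phi=T_*\,\mu'(\gamma_*)\,\ell\xi_* .$$
Since $\ell\xi_*\neq0$, equation (4) shows that these two complex numbers are linearly independent over $\mathbb R$. The third column $\partial_y\Phi=(\exp(-56T_*)-1)e$ is nonzero and is annihilated by $\ell$. So the three columns are independent.

Now set $\epsilon=\sqrt{T/M}$ and $\delta=M^{-3/2}$. By (3),
$$F(\xi)=\xi+\tfrac TMA(\gamma)\,\xi+O(M^{-3/2})$$
on bounded sets. The usual error estimate for Euler's method gives
$$F^j(\xi)=\exp\!\big(\tfrac{jT}MA(\gamma)\big)\xi+O(M^{-1/2})\qquad(0\le j\le M),$$
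uniformly near the chosen parameters. By $(\star)$, for every large $M$ there are parameters with $F^M(\xi)=\xi$ exactly, and $(\xi,T,\gamma)\to(\xi_*,T_*,\gamma_*)$ as $M\to\infty$.

If the least period were a proper divisor of $M$, some multiple $j$ of it would lie in $[M/3,M/2]$. For large $M$ this is impossible, because the limiting ellipse stays away from $\xi_*$ during the time interval $[T_*/3,T_*/2]$. Finally, the first three points tend to $\xi_*$, and the step ratio is $O(M^{-1/2})$. ∎

An *$m$-schedule* is a signal with values in $\{1,\dots,m,\mathrm{skip}\}$ whose values other than skip follow the pattern $1,2,\dots,m,1,2,\dots$ on every input. These values are its *phases*, and the times at which they occur are *active*.

**Proposition 4.** *Let $p,M,s$ be as in Proposition 3, and suppose an $m$-schedule with $m\ge p$ is available. One more MLP layer, of step ratio below $s$, makes available the $mM$-schedule with the same active times.*

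*Proof.* Give the head of Proposition 3 its instructions in phases $1,\dots,p$, and keep it idle otherwise. Let $\theta^{(j)}$ be its weights after $j$ active times. Use $M$ copies, started at $\theta^{(0)},\theta^{(m)},\dots,\theta^{((M-1)m)}$.

Consider the $j$-th active time, and let $i$ be its phase. The copies hold the $M$ distinct points $\theta^{(i)},\theta^{(i+m)},\dots$ in cyclically shifted order. The index of the copy holding $\theta^{(i)}$, together with $i$, determines $j$ modulo $mM$.

It remains to identify that copy through queries. The gradient and Hessian of $f_\theta$ at the zero query are $\varphi'(0)\,aw$ and $\varphi''(0)\,aww^\top$. If $aw\ne0$, they determine $w$ and $a$. Thus no other weights define the same function as $\theta^{(i)}$. Only finitely many functions occur along the orbit, so finitely many queries distinguish them. ∎

### 5.4 Executing a transition slowly

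**Proposition 5.** *Let $Q$ be a finite set and let $s>0$. There are an MLP head and nonempty compact sets of weights $V_q$, for $q\in Q$, with the following properties.*

1. *For each map $\pi:Q\to Q$ there is a finite instruction sequence, called its program, that takes $V_q$ into $V_{\pi(q)}$ for every $q$.*
2. *Started in any $V_q$, the head has step ratio below $s$ on all concatenations of programs.*
3. *Finitely many queries map the sets $V_q$ to pairwise disjoint compact sets.*

*Proof.* We first realise each $\pi$ by polynomial gradient flows, and then approximate these flows by instructions.

*Ideal flows.* Let $n=|Q|+1$. Choose linearly independent vectors $c_q\in\{-1,1\}^n$, for example distinct vectors of the form $(1,\dots,1,-1,\dots,-1)$ that begin with $1$.

For each $\pi$, choose linearly independent vectors $c_q'$ with $c_q'$ in the open orthant of $c_{\pi(q)}$. Using the spare dimension, extend $c_q\mapsto c_q'$ to a linear map $A_\pi$ of positive determinant. Choose $\rho\in(0,1)$ so that, for all $\pi$ and $q$, the map $A_\pi$ sends the closed $\rho$-ball about $c_q$ into that open orthant.

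Every real matrix of positive determinant is a product of finitely many symmetric positive definite matrices [Ballantine 1968]. Each factor $P$ is the time-one map of the flow $\dot x=\nabla G(x)$ with $G(x)=\frac12x^\top(\log P)x$. So $A_\pi$ is a composition of gradient flows.

Follow these by the flow of $G(x)=\sum_i(x_i^2/2-x_i^4/4)$. It attracts every compact subset of an open orthant to the corresponding point of $\{-1,1\}^n$. If it runs long enough, the whole composition takes the $\rho$-ball about $c_q$ into the $\rho/2$-ball about $c_{\pi(q)}$. Let $X$ be a closed ball containing the $1$-neighbourhood of all these trajectories, for all $\pi$ and $q$.

*Approximating the potentials.* Each potential $G$ above is a linear combination of functions $(x\cdot k)^j$ with $j\in\{2,4\}$. We have
$$\varphi^{(j)}(0)\,(x\cdot k)^j=\partial_\lambda^j\,\varphi(\lambda\,x\cdot k)\big|_{\lambda=0},$$
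and the right side is a limit of divided differences in $C^1(X)$. Hence, for any $\zeta>0$, there is a finite sum $\tilde G(x)=\sum_i\gamma_i\,\varphi(x\cdot k_i)$, with all $\gamma_i\ne0$, such that $\|\nabla\tilde G-\nabla G\|\le\zeta$ on $X$.

*Instructions.* The head has $w=(w_0,x)\in\mathbb R\times\mathbb R^n$. For small $\tau>0$, put
$$V_q=\{\,w_0=z_0,\ \|x-c_q\|\le\rho,\ |a-1|\le\tau\,\}.$$
We use two kinds of instruction.

- The *push* for term $i$ has $\eta=c^2$, $k=(0,k_i)$ and $v=1/c$, where $c=\tau\gamma_i$. Its objective is $\frac12-c f_\theta(k)+\frac12c^2f_\theta(k)^2$. If $x\in X$ and $|a-1|\le\tau$, it changes $x$ by $\tau\gamma_i\varphi'(x\cdot k_i)k_i+O(\tau^2)$ and changes $a$ by $O(\tau)$. It leaves $w_0$ fixed.
- The *restore* has $\eta=\tau$, $k=(1,0)$ and $v=\varphi(z_0)$. It leaves $w$ fixed, because $\varphi'(z_0)=0$. It multiplies $a-1$ by $1-\tau\varphi(z_0)^2$.

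Follow every push by enough restores to guarantee $|a-1|\le\tau$ again. A sweep through all terms of $\tilde G$ then changes $x$ by $\tau\nabla G(x)$, up to an error of at most $\tau\zeta+O(\tau^2)$. Replace each flow of duration $T$ by $\lfloor T/\tau\rfloor$ sweeps. This defines the program of $\pi$.

By the Euler estimate, the program follows the ideal trajectory with error at most $C\zeta+O(\tau)$. Here $C$ depends only on the ideal flows. Choose $\zeta$ and then $\tau$ so that the error is below $\rho/2$. This gives property 1.

For small $\tau$, all intermediate weights lie in $\{z_0\}\times X\times[0,2]$. This set lies in a ball $B$ that does not depend on $\tau$. Every instruction has a Hessian of norm $O(\tau)$ on $2B$, which gives property 2.

Finally, query the head at $\lambda$ times the unit vector of the coordinate $x_i$, for small $\lambda>0$. On the sets $V_q$, the output $a\varphi(\lambda x_i)$ is nonzero and has the sign of $\varphi'(0)x_i$. These signs determine $c_q$, which gives property 3. ∎

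### 5.5 Extracting a schedule from the input

Fix $L\in\mathcal A_r$, and let $h$ be as in Section 2.4. Given a schedule, the *current block* at time $t$ is the factor $\sigma_{t_1}\cdots\sigma_t$, where $t_1-1$ is the last active time before $t$. If there is none, $t_1=1$. The block is *closed* if $t$ is active.

On a long stretch of input with a short period, the schedule constructed below pauses. Aperiodicity ensures that the length of such a stretch does not have to be counted.

**Proposition 6.** *Let $r\in\{1,2\}$ and $s>0$. Two MLP layers of step ratio below $s$ make available an $(r+1)$-schedule, together with the image under $h$ of the current block.*

*Proof.* Put blanks at all positions $t\le0$. Call $t$ a *break* if $\sigma_t\ne\sigma_{t-r}$, and give it the colour $(\sigma_{t-1},\sigma_t)$.

Two breaks at distance at most $r$ have different colours. Indeed, if $t$ and $t-1$ share a colour, then $\sigma_t=\sigma_{t-1}=\sigma_{t-2}$. If $r=2$ and $t$ and $t-2$ share a colour, then $\sigma_t=\sigma_{t-2}$. In neither case is $t$ a break.

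On an infinite input, process the colours in a fixed order. For each colour, *mark* every break of that colour that has no previously marked position within distance $r$. The marks have three properties:

- Distinct marks are more than $r$ apart.
- Every break is within distance $r$ of a mark.
- Whether $t$ is marked depends only on the letters within distance $D$ of $t$, for a constant $D\ge r$. This holds because there are finitely many colours.

For every mark $t$, declare the times $t+D,\dots,t+D+r$ active, with phases $1,\dots,r+1$. This is an $(r+1)$-schedule, and its current value depends on a bounded number of the most recent letters.

Both layers are memories from Proposition 2. The first stores a long window of recent letters. It makes available the schedule and any fixed number of its previous values. The second stores the first letter of the current block, by writing whenever $t=1$ or $t-1$ was active.

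A block of bounded length can be read from the window. Consider a longer block $\sigma_{t_1}\cdots\sigma_t$. No time in $[t_1,t-1]$ is active, so there is no mark in $[t_1-D,\,t-1-D]$. Hence there is no break in $[t_1,\,t-1-D-r]$. The block is therefore $uz$, where $u$ has period $r$ and $|z|=D+r+1$. The window contains $z$ and the last two letters of $u$.

Choose $n_0$ with $h(y^{n_0})=h(y^{n_0+1})$ for all $|y|\le r$. By enlarging the window, we may assume $|u|\ge2n_0+2$. There are two cases.

- The last two letters of $u$ both equal $b$. Then $u$ is a power of $b$, and $h(u)=h(b^{n_0})$.
- They differ. Then $r=2$, and $u$ is $(bc)^n$ or $(bc)^nb$ with $n\ge n_0$. Its first letter and last two letters determine $b$, $c$ and which form applies. The value $h(u)$ does not depend on $n$.

In both cases, $h(uz)$ is a function of available signals. ∎

### 5.6 Construction of the network

We now prove Lemma 2(a). Let $Q$ be the states of the minimal automaton of $L$, with initial state $q_0$. Take the head and the programs of Proposition 5 for $Q$ and $s$.

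*The schedule.* If $r=0$, let every time be active. This is a $1$-schedule whose blocks are single letters, and it needs no layer. If $r\ge1$, use the two layers of Proposition 6. Then lengthen the schedule with Proposition 4:
$$r=0:\ 1\to2\to4\to4M,\qquad r=1:\ 2\to4\to4M,\qquad r=2:\ 3\to3M .$$
The assumption $s>s_r$ permits each step. After at most four layers we have an $N$-schedule, with $N$ at least the length of every program. Pad the programs to length $N$ with idle instructions.

Divide the active times into consecutive *rounds* of $N$. Let $\pi_j$ be the map on $Q$ induced by the blocks closed in round $j$, and let $\pi_0$ be the identity. The state of the automaton at the end of round $j$ is $q_j=\pi_j(q_{j-1})$. We add three layers.

*The buffer.* At each active time, a memory records the phase and the image of the block being closed. It retains the last $2N$ records. Throughout round $j$, the map $\pi_{j-1}$ is therefore available.

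*The executing layer.* The head of Proposition 5 starts in $V_{q_0}$. In phase $i$ of round $j$, it receives the $i$-th instruction of the program of $\pi_{j-1}$. At inactive times it is idle. By induction, its weights lie in $V_{q_{j-1}}$ at the end of round $j$.

*The last memory.* At the end of round $j$, the executing layer reveals $q_{j-1}$ and the buffer reveals $\pi_j$. So the signal that equals $q_j$ at that time, and skip at all other times, is available. A memory stores its latest value, with a blank standing for $q_0$.

At any time, the state of the automaton is obtained as follows. Start from the stored state. Apply the blocks closed since the end of the last round, which the buffer identifies by their phases. If the current time is inactive, also apply the current block.

The state is thus available, and the network outputs $1$ or $-1$ according to whether it is accepting. The network has at most seven layers and step ratio below $s$. ∎

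## 6 Related Work

The closest works are two preprints from December 2026. The first [arXiv:2612.10530] establishes limits on reliable counting under strictly stable test-time updates. The second [arXiv:2612.24498] studies modular counting when the gradients of a mini-batch share one evaluation point. We have seen only excerpts of both. We therefore claim no priority for the barrier at step ratio $2$, or for the convex case in Theorem 2, and we prove these because the characterisation needs them. To our knowledge, the threshold $\sqrt2$, the matching MLP constructions and the resulting Theorem 1 are new.

Knorozova and Ronca [2024a; 2024b] bound the expressivity of tanh cascades by repeating an input, proving convergence one component at a time, and using continuity of the readout. Sarrof et al. [2024] argue similarly for state-space models. The proof of Theorem 1 follows this scheme, with convergence weakened to slowness on average. The special role of period two has a precedent in symmetric threshold networks. Their orbits have eventual period at most two [Goles and Olivos 1980], and Šíma [1995] characterises their languages by a condition on repeated two-letter words.

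Several ingredients of the constructions are borrowed. The marking procedure is a form of the marker lemma of Krieger [1982]. Buffering a block of transitions and executing it during the next block is used for linear recurrences by Peng et al. [2025] and Siems et al. [2025]. They have a position counter available, which Theorem 1 rules out below step ratio $2$.

Recovering delays from exponential averages is standard for linear recurrent networks [Li et al. 2021]. Obtaining monomials from divided differences of an activation appears in Leshno et al. [1993]. The second-order expansion of a pass of gradient steps is familiar from backward error analysis [Smith et al. 2021].

Abbe and Sandon [2020] show that stochastic gradient descent on purpose-built networks can emulate general learning algorithms. Their networks grow with the length of the computation. Here one fixed network handles inputs of every length.

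## 7 Conclusions and Future Work

With bounded weights and a fixed margin, the regular languages of TTT networks fall into three classes, separated by the step ratios $\sqrt2$ and $2$. Heads with a single hidden unit attain each class. Larger inner models, other smooth losses and additional layers do not enlarge them, while convex inner losses reduce the two stable classes to the star-free languages.

Our constructions use exact real arithmetic and can require large readout weights. We have not shown that they tolerate rounding, or that training finds them. Our upper bounds concern one gradient step per token, so they do not cover momentum or mini-batch updates. Determining the corresponding thresholds for those update rules remains open.
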